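# Sufficient dimension reduction based on an ensemble of weak estimators or of dimension tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an ensemble can turn two weak kinds of information about the central subspace into $\sqrt n$-consistent estimators, uniformly over a class of links and for a general response. The first is an estimator that beats a random guess in every direction. For spherical predictors this gives a zero–one law, valid for every class of links: either no estimator uniformly beats guessing, or the minimax error is $O(n^{-1/2})$. For a fixed number $p$ of predictors, the law extends to unknown positive predictor densities on a ball with smoothness above $p/2$. The second is a test that recognizes, from $n_0$ observations, that the structural dimension is $d$ and not smaller. For standard normal predictors, fixed $d$ and links satisfying a continuity condition, we convert any such test into a $\sqrt n$-consistent estimator, using polynomially many calls to the test. If $d=1$, or if $p$ exceeds a logarithmic threshold, the mean squared error is at most $n_0\sqrt p/n$ up to logarithmic factors. The factor $\sqrt p$ cannot be improved.

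## 1. Introduction

Sufficient dimension reduction [Li (1991), Cook (1998)] replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that carry all of its information about a response $Y$. Write $P_{\mathcal T}$ for the orthogonal projection on to a subspace $\mathcal T$. If $Y$ and $X$ are independent given $P_{\mathcal T}X$, then $\mathcal T$ is a dimension reduction subspace. The smallest such subspace is the central subspace $\mathcal S$, and its dimension $d$ is the structural dimension. There are two basic problems: estimating $\mathcal S$, and finding $d$, which is called order determination.

Yin and Li (2011) treated both with an ensemble. They applied the minimum average variance estimator (MAVE) and the outer product of gradients (OPG) of Xia et al. (2002) to random transformations of $Y$, and pooled the results. Their ensemble recovers more directions than its members do, but it inherits their rate. For refined MAVE this rate is $n^{-4/(d+4)}\log n+n^{-1/2}$. They then determined $d$ by cross validating the estimates of $\mathcal S$. This suggests two questions. Can an ensemble converge faster than its members? And is it necessary to be able to estimate $\mathcal S$ in order to determine $d$?

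Later work has analyzed particular estimators. Dalalyan, Juditsky and Spokoiny (2008) had reached the $\sqrt n$-rate, up to logarithms, for $d\le4$. Ma and Zhu (2013) attained the efficiency bound under smoothness conditions, and Yuan et al. (2023) studied smoothed gradient outer products. For normal or spherical predictors and large $p$, Damian et al. (2024), Damian, Lee and Bruna (2025) and Latourelle-Vigeant and Misiakiewicz (2026) compared the sample sizes of spectral estimators with lower bounds for restricted families of procedures, such as low-degree polynomial tests. These results rest on smoothness of the link or on its harmonic coefficients. They do not say what follows from the existence of an arbitrary estimator or test for an arbitrary class of links.

In this paper we answer both questions at that level of generality. For spherical predictors, any estimator that is uniformly better than a random guess yields a $\sqrt n$-consistent ensemble. No condition on the links is needed.

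Our main result starts from much less, namely a test that returns only a decision between "the dimension is $d$" and "the dimension is smaller." Let $N_{\rm ord}$ be the sample size needed for this decision, and let $N_{\rm est}(\varepsilon)$ be that needed to estimate $\mathcal S$ with error $\varepsilon\le1/12$. Suppose $X$ is standard normal and the links satisfy a continuity condition with constant $\Lambda$. We prove that
$$
\tfrac12N_{\rm ord}\le N_{\rm est}(\varepsilon)\le C\,\frac{\sqrt p\,L^5}{\varepsilon^2}\,N_{\rm ord},\qquad L=\log(e\Lambda N_{\rm ord}\,p),
$$
whenever $p\ge CL$, where $C$ depends only on $d$. Linear regression has a well-known gap of order $\sqrt p$ between detection and estimation [Ingster, Tsybakov and Verzelen (2010)]. The inequality says that, up to logarithms, no class of such links has a larger one. The conversion uses the test as a black box, so a polynomial-time test gives a polynomial-time estimator when $\Lambda$ is polynomially bounded.

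Several ingredients have earlier sources. The use of symmetry to obtain unbiased directions goes back to Li and Duan (1989). Fan et al. (2019) used it to average projections in distributed principal component analysis, and Section 2 adapts their argument. Zhou and Cannings (2024) average selected random projections for dimension reduction. The passage from weak to strong procedures is in the spirit of Schapire (1990), and reductions from search to decision are known for algebraic models such as learning with errors [Regev (2009)]. Adjoining known directions to the response is a device of Diakonikolas et al. (2025) and Damian, Lee and Bruna (2025). The main new step is to solve Stein's equation for the test, and to add the OPG matrix of the solution to a matrix version of the equation. This combination produces the factor $\sqrt p$.

Section 2 treats ensembles of weak estimators. Section 3 constructs the ensemble of tests, and Section 4 derives its convergence rate. Section 5 proves the converse and the sharpness of the rate. Section 6 considers nonspherical predictors, and Section 7 concludes.

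## 2. Ensemble of weak estimators

Let $Y$ take values in a standard Borel space. A *link* is a Markov kernel $Q=(Q_u)$ from $\mathbb R^d$ to that space. Fix $1\le d<p$ and a class $\mathfrak Q$ of links, which may depend on $p$. The model is
$$
Y\mid X\sim Q_{B^\top X},\qquad Q\in\mathfrak Q,\quad B\in\mathbb R^{p\times d},\quad B^\top B=I_d. \tag{1}
$$
Every such $B$ is allowed. We take the links to be irreducible, so that $\mathcal S=\operatorname{span}(B)$, and write $P=P_{\mathcal S}$ and $P^\perp=I-P$. A sample is denoted by $(\mathbf X,\mathbf Y)$, where the rows of $\mathbf X$ are the predictors. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. An estimator is a possibly randomized $d$-dimensional subspace $\hat{\mathcal S}$. In this section $X$ has a spherical distribution.

**Definition 2.1.** The *risk* and the *edge* of $\hat{\mathcal S}$ are
$$
R(\hat{\mathcal S})=\sup_{Q,B}E\|P_{\hat{\mathcal S}}-P\|_F^2,\qquad
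\eta(\hat{\mathcal S})=\inf_{Q,B}\ \inf_{b\in\mathcal S,\,|b|=1}E|P_{\hat{\mathcal S}}b|^2-\frac dp .
$$

A uniformly random subspace has edge $0$. The *rotated version* of $\hat{\mathcal S}$ is $O\hat{\mathcal S}(\mathbf XO,\mathbf Y)$, where $O$ is an independent, uniformly distributed orthogonal matrix. Since $(\mathbf XO,\mathbf Y)$ follows (1) with $O^\top B$ in place of $B$, rotation neither increases the risk nor decreases the edge.

A symmetric matrix statistic $K$ is *equivariant* if $K(\mathbf xO,\mathbf y)$ has the same law as $O^\top K(\mathbf x,\mathbf y)O$ for all $\mathbf x$, $\mathbf y$ and all orthogonal $O$. The projection on to a rotated estimator is equivariant.

**Lemma 2.1.** *Let $X$ be spherical, and let $\mathcal T$ be a dimension reduction subspace for any regression of $Y$ on $X$. If $K$ is equivariant, its law is unchanged by conjugation with any orthogonal matrix that fixes $\mathcal T$ pointwise. If $K$ is also integrable, then for some scalar $\lambda$,*
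$$
EK=P_{\mathcal T}(EK)P_{\mathcal T}+\lambda(I-P_{\mathcal T}).
$$

*Proof.* For such a matrix $O$, the pairs $(O^\top X,Y)$ and $(X,Y)$ have the same law. This gives the first assertion. Taking $O=2P_{\mathcal T}-I$ shows that the off-diagonal blocks of $EK$ vanish. The block on $\mathcal T^\perp$ commutes with every orthogonal map of $\mathcal T^\perp$, so it is scalar. $\square$

Given an estimator that uses $n_1$ observations, apply its rotated version independently to $m$ disjoint blocks of size $n_1$. Let $\hat A$ be the average of the $m$ projections. The *ensemble* $\hat{\mathcal S}_m$ is spanned by the $d$ leading eigenvectors of $\hat A$.

**Theorem 2.1.** *Let $X$ be spherical, and let $\hat{\mathcal S}$ have risk $R$ and edge $\eta$. If $\gamma=\max(\eta,1-R)>0$, then*
$$
R(\hat{\mathcal S}_m)\le\frac{4R}{m\gamma^2}.
$$

*Proof.* Let $A=E\hat A$. By Lemma 2.1, $A=A_1+\lambda P^\perp$, where $A_1=PAP$ and $(p-d)\lambda=d-\operatorname{tr}A_1$.

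If $\eta>0$, the eigenvalues of $A_1$ on $\mathcal S$ are at least $d/p+\eta$, and hence $\lambda\le d/p$. In all cases $d-\operatorname{tr}A_1\le R/2$ and $A_1\preceq P$. So these eigenvalues are also at least $1-R/2$, while $\lambda\le R/2$. Thus $A_1-\lambda P\succeq\gamma P$.

Write $\hat P=P_{\hat{\mathcal S}_m}$. As in Vu and Lei (2013),
$$
\operatorname{tr}\{A(P-\hat P)\}=\operatorname{tr}\{(A_1-\lambda P)(I-\hat P)\}\ge\frac\gamma2\|P-\hat P\|_F^2 .
$$
On the other hand, $\operatorname{tr}\{\hat A(P-\hat P)\}\le0$. Subtracting and using the Cauchy–Schwarz inequality gives
$$
\|\hat P-P\|_F\le2\|\hat A-A\|_F/\gamma. \tag{2}
$$
Finally, $E\|\hat A-A\|_F^2\le R/m$ by independence. $\square$

**Corollary 2.1.** *Let $X$ be spherical, let $\mathfrak Q$ be any class of links, and let $R_n$ be the minimax risk with $n$ observations. Exactly one of the following holds:*

1. *No estimator has a positive edge, for any sample size.*
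2. *$R_n=O(1/n)$.*

*Moreover, $R_{mn}\le16R_n/m$ for all $m$ whenever $R_n<1/2$.*

*Proof.* Theorem 2.1 shows that a positive edge implies assertion 2, and it gives the last inequality. Assertion 2 excludes assertion 1 because $\eta\ge1-R/2-d/p$. $\square$

**Example 2.1** (Refined MAVE). Suppose $X$ is spherical and the estimator of Yin and Li (2011) is uniformly consistent over a class of links, at any rate. Its risk is then below $1/2$ for some block size. The ensemble built from blocks of that size is uniformly $\sqrt n$-consistent, whatever the value of $d$. The smoothing bias within a block affects the eigenvalues of $A$, but $\mathcal S$ remains exactly its leading eigenspace.

## 3. Ensemble of dimension tests

In Sections 3–5, $X\sim N(0,I_p)$, and $C,c$ denote positive constants that depend only on $d$.

**Definition 3.1.** A *dimension test* with sample size $n_0$ is a measurable function $\varphi$ of $n_0$ observations, with values in $[0,1]$, such that $E\varphi\ge3/4$ under every model (1), and $E\varphi\le1/4$ under every regression with structural dimension less than $d$.

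The value of $\varphi$ is the probability of deciding that the dimension is $d$. The numbers $3/4$ and $1/4$ are unimportant, since any uniform gap between power and level can be widened by repetition. We make one assumption on the links.

**(C)** There is a $\Lambda\ge1$ such that
$$
E\,\mathrm{TV}(Q_U,Q_{U'})\le\Lambda\,(E|U-U'|^2)^{1/2}
$$
for all $Q\in\mathfrak Q$ and all jointly normal $U,U'$ with $N(0,I_d)$ marginals.

Here TV is the total variation distance. Condition (C) holds for $Y=g(U)+\epsilon$ with Lipschitz $g$ and independent normal error. It also holds for discontinuous responses determined by finitely many half-spaces. It requires no moments of $Y$ and no smoothness in $y$.

We use it as follows. Suppose $X,X'$ are jointly normal with $N(0,I_p)$ marginals, and $Y$ is independent of $X'$ given $X$. Comparing $Y$ with a response drawn from $Q_{B^\top X'}$ gives
$$
\mathrm{TV}\{\mathcal L(X',Y),\mathcal L(X,Y)\}\le\Lambda\{E|B^\top(X-X')|^2\}^{1/2}. \tag{3}
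$$

### 3.1. The candidate matrix

We begin with a step that finds one new direction. Let $V$ be a given subspace with $\dim V<d$, and let $k$ be the number of blocks of size $n_0$ to be used. Put
$$
p'=\dim V^\perp,\qquad\kappa=\frac{\sqrt{p'}}{64d(d+1)},\qquad\sigma=\frac1{12d\Lambda n_0pk^2},\qquad\ell=\log\frac1\sigma .
$$
Note that $\ell\ge\max(2,\log2p,\log k)$.

Identify $V^\perp$ with $\mathbb R^{p'}$. Write a block as $(\mathbf x,\mathbf y)$, where $\mathbf x\in\mathbb R^{n_0\times p'}$ holds the components of the predictors in $V^\perp$, and $\mathbf y$ holds the responses together with the components in $V$. Let $\mathbf Z$ be a standard normal $n_0\times p'$ matrix, and let $O$ be an independent uniform orthogonal matrix of order $p'$. Suppressing $\mathbf y$, define for $0\le t\le\infty$
$$
\varphi_t(\mathbf x)=E\,\varphi\big[\{e^{-t}\mathbf x+(1-e^{-2t})^{1/2}\mathbf Z\}O\big].
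$$
Let $t_0$ satisfy $1-e^{-2t_0}=\sigma^2$, and let
$$
\theta(\mathbf x)=\int_{t_0}^\infty\{\varphi_t(\mathbf x)-\varphi_\infty\}\,dt .
$$
This is the semigroup solution of Stein's equation for $\varphi_{t_0}$ [Barbour (1990), Götze (1991)].

Let $G=(\partial_{ia}\theta)$ be the $n_0\times p'$ gradient of $\theta$. Define the $p'\times p'$ matrices $M$ and $K$ by
$$
M_{ab}=\sum_{i=1}^{n_0}(x_{ia}\,\partial_{ib}\theta-\partial_{ia}\partial_{ib}\theta),\qquad K=M+\kappa\,G^\top G. \tag{4}
$$

The two terms play complementary roles. The mean of $M$ is supported on the directions that matter for the regression, and its trace is essentially the power of the test minus its level. However, $M$ is noisy when $G$ has a large component along those directions. In that case the OPG matrix $G^\top G$ finds them.

**Lemma 3.1.** *The matrices $M$ and $K$ are symmetric and equivariant. For all $(\mathbf x,\mathbf y)$,*
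$$
\operatorname{tr}M=\varphi_{t_0}-\varphi_\infty,\qquad\|G\|_F\le1,\qquad\|\nabla^2\theta\|_F\le\ell .
$$

*Proof.* Put $c_t=(e^{2t}-1)^{-1/2}$ and $\psi_t=\varphi_0\{e^{-t}\mathbf x+(1-e^{-2t})^{1/2}\mathbf Z\}$. Differentiating the normal density gives
$$
\nabla\varphi_t=c_tE(\psi_t\mathbf Z),\qquad\nabla^2\varphi_t=c_t^2E\{\psi_t(\mathbf Z\otimes\mathbf Z-I)\}. \tag{5}
$$
Since $\operatorname{var}\psi_t\le1/4$, Bessel's inequality bounds their Frobenius norms by $c_t/2$ and $c_t^2$. The two norm bounds follow from $\int_0^\infty c_t\,dt=\pi/2$ and $\int_{t_0}^\infty c_t^2\,dt=\ell$.

The trace identity follows by integrating the Ornstein–Uhlenbeck equation $\partial_t\varphi_t=\Delta\varphi_t-\langle\mathbf x,\nabla\varphi_t\rangle$.

Finally, $\theta(\mathbf xO)=\theta(\mathbf x)$ for all orthogonal $O$, which gives equivariance. Differentiating this identity at $O=I$ shows that $\operatorname{tr}(G^\top\mathbf xA)=0$ for every skew-symmetric $A$. Hence $\mathbf x^\top G$ is symmetric, and so are $M$ and $K$. $\square$

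At the sample level, let $\bar K$ be the average of $K$ over $k$ independent blocks. It can be approximated using only the decisions of the test. Indeed, draw $t\ge t_0$ with density proportional to $c_t$ or to $c_t^2$, draw $\mathbf Z$ and $O$, and run the test once. By (5), this gives unbiased estimates of $G$ and $\nabla^2\theta$, with fourth moments bounded by a polynomial in $n_0$, $p$ and $\ell$. Averaging a number of such estimates that is polynomial in $(n_0,p,\ell,k)$, substituting in (4) and symmetrizing, we obtain a matrix $\hat K$ with
$$
E\|\hat K-\bar K\|^2\le1/k. \tag{6}
$$
Let $w(V)\in V^\perp$ be a unit eigenvector for the largest eigenvalue of $\hat K$.

### 3.2. Recovering all directions

It is natural to adjoin $w(V)$ to $V$ and repeat. But if $V$ is only approximately contained in $\mathcal S$, then $w(V)$ may correct an old direction instead of supplying a new one. We therefore keep $\dim V=d-1$, discarding one direction after each step. A finite search decides which one.

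Put
$$
\tau=\frac1{24d},\qquad\varepsilon_0=2^{-d-1}\tau,\qquad J=d+\Big\lceil2(d-1)\log_2\frac1{\varepsilon_0\sigma}\Big\rceil .
$$
By compactness there is a finite set $\mathcal N$ of positive definite $d\times d$ matrices, depending only on $d$, with the following property: for each $0\preceq A\preceq I$, some $A'\in\mathcal N$ satisfies $A\preceq A'\preceq A+\varepsilon_0^2I$.

The algorithm builds a tree. A node is a pair $(V,\mathcal E)$, where $\dim V=d-1$ and $\mathcal E$ is a positive definite quadratic form on $V$. Eigenvalues and determinants of forms refer to the Euclidean inner product. A form on $\{0\}$ has determinant $1$.

1. Start from any $V$ of dimension $d-1$, with $\mathcal E(v)=2|v|^2$.
2. For $j=1,\dots,J$, take a fresh batch of $kn_0$ observations, and use it at every node $(V,\mathcal E)$ of depth $j-1$ as follows.
   - Compute $w=w(V)$, and add $V^+=V\oplus\operatorname{span}(w)$ to a list.
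   - Define $\mathcal E^+(v+tw)=2\mathcal E(v)+4t^2$ on $V^+$. Each $A'\in\mathcal N$, read in a basis orthonormal for $\mathcal E^+$, defines a form $\mathcal E'$ on $V^+$.
   - For each $\mathcal E'$ create a child. It consists of the orthogonal complement in $V^+$ of a leading eigenvector of $\mathcal E'$, together with the restriction of $\mathcal E'$ to that complement.
3. Run steps 1 and 2 twice on independent data. Each time, rotate the predictors by an independent uniform orthogonal matrix, and rotate the list back. Choose $V_1$ from the first list and $V_2$ from the second to minimize $\|P_{V_1}-P_{V_2}\|$, and return $V_1$.
4. Form the ensemble of Section 2 from the estimator defined by steps 1–3.

## 4. Convergence rate

**Theorem 4.1.** *Let $X\sim N(0,I_p)$, let $\mathfrak Q$ satisfy (C), and let $\varphi$ be a dimension test with sample size $n_0$. Put $L=\log(e\Lambda n_0p)$. There is a constant $C$, depending only on $d$, such that for every $n$ one can construct an estimator from $n$ observations with the following risk.*

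1. *If $d=1$ or $p\ge CL$, then $R(\hat{\mathcal S})\le Cn_0\sqrt p\,L^5/n$.*
2. *For every $p>d$, $R(\hat{\mathcal S})\le(e\Lambda n_0p)^C/n$.*

*The construction uses only $d$, $\Lambda$ and calls to the test. The number of calls and of other operations, counting random draws and eigendecompositions, is at most $(e\Lambda n_0p)^Cn$.*

We first analyze a single step and then the search. The next lemma collects standard facts about the Gaussian divergence. Its last part uses the finite-dimensional form of the change of variables in Ramer (1974).

**Lemma 4.1.** *Let $\xi$ be a standard normal vector, and let $u$ be a $C^1$ vector field with $|u|\le a$ and $\|Du\|_F\le a$. Put $\delta(u)=\langle\xi,u(\xi)\rangle-\operatorname{div}u(\xi)$. Then*
$$
E\delta(u)=0,\qquad E\delta(u)^2=E|u|^2+E\operatorname{tr}\{(Du)^2\},\qquad\{E|\delta(u)|^r\}^{1/r}\le Cra\quad(r\ge2).
$$

*Proof.* The two identities follow from integration by parts. For $\lambda=\pm1/(2a)$, the map $x\mapsto x+\lambda u(x)$ is a diffeomorphism. Hence
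$$
E\big[\det(I+\lambda Du)\exp\{-\lambda\langle\xi,u\rangle-\lambda^2|u|^2/2\}\big]=1 .
$$
If $\|A\|_F\le1/2$, the logarithmic series gives $|\log\det(I+A)-\operatorname{tr}A|\le\|A\|_F^2$. It follows that $Ee^{-\lambda\delta(u)}\le e^{3/8}$ for both signs of $\lambda$. This implies the moment bound. $\square$

We also use the following consequence of Theorem I of Tropp (2016). If $Z_1,\dots,Z_k$ are i.i.d. centered symmetric $q\times q$ matrices, then, with an absolute constant $C$,
$$
E\Big\|\sum_jZ_j\Big\|^2\le C\Big\{k\log(2q)\,\|EZ_1^2\|+\log^2(2q)\,E\max_j\|Z_j\|^2\Big\}. \tag{7}
$$

Let $\mathcal S_V\subseteq V^\perp$ be spanned by the left singular vectors of $P_{V^\perp}B$ whose singular values exceed $\sigma$. Since $\dim V<d$, at least one singular value equals $1$. Thus $1\le\dim\mathcal S_V\le d$.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, for every model (1) and every fixed $V$ with $\dim V<d$,*
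$$
E\operatorname{dist}\{w(V),\mathcal S_V\}^2\le C\beta,\qquad\beta=\sqrt p\,\ell^3/k .
$$

*Proof.* We may assume that $\beta\le1$ and $\mathcal S_V\ne V^\perp$.

*Removing negligible directions.* Let $W$ be spanned by the left singular vectors of $P_{V^\perp}B$ with singular values in $(0,\sigma]$. Form $X'$ from $X$ by replacing $P_WX$ with an independent copy. By (3), this changes the law of one observation by at most
$$
\Lambda\sqrt{2d}\,\sigma\le1/(8n_0k^2) \tag{8}
$$
in total variation. The law of all $kn_0$ observations changes by at most $1/k$. It therefore suffices to prove the lemma for the modified observations. For these, the component of the predictor in $V^\perp\ominus\mathcal S_V$ is standard normal and independent of the other components and the response.

Under the original law $E\varphi_0\ge3/4$, because the model is closed under rotations. Passing from $\varphi_0$ to $\varphi_{t_0}$ perturbs each predictor, and by (3) the effect on its joint law with the response is again bounded by (8). So $E\varphi_{t_0}\ge1/2$ under the modified law. On the other hand, $E\varphi_\infty\le1/4$, since replacing $P_{V^\perp}X$ by independent noise makes $V$ a dimension reduction subspace. By Lemma 3.1,
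$$
E\operatorname{tr}M\ge1/4. \tag{9}
$$

*Second moments.* Choose coordinates in $V^\perp$ so that block 1 corresponds to $\mathcal S_V$ and block 2 to its complement. The dimension $q$ of block 2 satisfies $q\ge p'/(d+1)$. Write $G=(G_1,G_2)$ and $g=E\|G_1\|_F^2$. We apply Lemma 4.1 to the variables in block 2, conditioning on everything else.

For $a$ in block 2 and any $b$, we have $M_{ab}=\delta(u)$, where the $a$th column of $u$ is the $b$th column of $G$ and the other columns vanish. Hence $EM_{ab}=0$. Only derivatives in column $a$ contribute to $\operatorname{tr}\{(Du)^2\}$, so
$$
EM_{ab}^2\le E\sum_iG_{ib}^2+E\sum_{i,j}(\partial_{ja}\partial_{ib}\theta)^2 .
$$
Sum over $a$ and $b$, and note also that $\operatorname{tr}M_{22}=\delta(G_2)$. This gives
$$
E\|M_{21}\|_F^2\le qg+\ell^2,\qquad E\|M_{22}\|_F^2\le q+\ell^2,\qquad E(\operatorname{tr}M_{22})^2\le1+\ell^2. \tag{10}
$$

*The signal and the off-diagonal block.* We have
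$$
\operatorname{tr}K_{11}=\operatorname{tr}M-\operatorname{tr}M_{22}+\kappa\|G_1\|_F^2 .
$$
By (9), its mean $s$ satisfies $s\ge1/4+\kappa g$. In particular $g\le4s^2/\kappa$, and therefore
$$
(q+\kappa^2)g\le C\sqrt p\,s^2 .
$$
This inequality is the reason for taking $\kappa$ of order $\sqrt{p'}$.

Now use (10), together with $|\operatorname{tr}M|\le1$ and $\|G_2^\top G_1\|_F\le\|G_1\|_F\le1$. We obtain
$$
\operatorname{var}(\operatorname{tr}K_{11})+E\|K_{21}\|_F^2\le C(\sqrt p+\ell^2)s^2 .
$$
By Lemma 2.1, $EK_{21}=0$. Averaging over the $k$ blocks gives
$$
\Pr(\operatorname{tr}\bar K_{11}<s/2)\le C\beta,\qquad E\|\bar K_{21}\|_F^2\le C\beta s^2. \tag{11}
$$

*The remaining block.* By Lemma 2.1, both $EK_{22}$ and $EK_{22}^2$ are multiples of $I_q$. Taking traces, and using $EM_{22}=0$, (10) and $\kappa^2\le q$, we find
$$
\|EK_{22}\|\le\frac\kappa q\le\frac s{16d},\qquad\|EK_{22}^2\|\le C\ell^2. \tag{12}
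$$

For an orthogonal $q\times q$ matrix $O$, we have $\operatorname{tr}(O^\top M_{22})=\delta(G_2O^\top)$. By Lemmas 3.1 and 4.1, its $L_r$ norm is at most $Cr\ell$. If $O$ is uniformly distributed, the average of $\{\operatorname{tr}(O^\top M_{22})\}^2$ over $O$ equals $\|M_{22}\|_F^2/q$. Jensen's inequality then gives
$$
(E\|M_{22}\|_F^r)^{1/r}\le Cr\ell\sqrt q .
$$
The same bound holds for $K_{22}$, because $\kappa\|G_2^\top G_2\|_F\le\sqrt q$.

Take $r=\ell$, so that $k^{1/r}\le e$. The expected maximum of $\|K_{22}-EK_{22}\|^2$ over the $k$ blocks is then at most $Cp\ell^4$. By (7) and (12),
$$
E\|\bar K_{22}-EK_{22}\|^2\le C(\ell^3/k+p\ell^6/k^2)\le C\beta. \tag{13}
$$

*The eigenvector.* By (6), (11) and (13), outside an event of probability at most $C\beta$,
$$
\operatorname{tr}\bar K_{11}\ge\frac s2,\qquad\|\bar K_{22}-EK_{22}\|\le\frac s{16d},\qquad\|\hat K-\bar K\|\le\frac s{16d}.
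$$
The largest eigenvalue $\lambda$ of $\hat K$ is then at least $7s/(16d)$, whereas $\|\hat K_{22}\|\le3s/(16d)$. Write $w(V)=(w_1,w_2)$. The equation $(\lambda I-\hat K_{22})w_2=\hat K_{21}w_1$ yields $|w_2|\le4d\|\hat K_{21}\|/s$. The lemma now follows from (6) and (11). $\square$

*Proof of Theorem 4.1.* It suffices to construct an estimator with risk at most $1/2$ from $n_1$ observations, where $n_1\le Cn_0\sqrt pL^5$ in part 1 and $n_1\le e^{CL}$ in part 2. Theorem 2.1 then gives risk at most $16n_1/n$ for $n\ge n_1$. For $n<n_1$, the trivial bound $2d$ suffices.

(1) If $d=1$, take $V=\{0\}$, so that $\mathcal S_V=\mathcal S$. Lemma 4.2 gives risk at most $1/2$ with $k$ of order $\sqrt pL^3$.

Now suppose $p\ge CL$. Use the algorithm of Section 3.2 with $k=\lceil C_1\sqrt pL^4\rceil$, where $C_1\ge1$ will be chosen below. Then $\ell$ and $J$ are at most $C(1+\log C_1)L$. Define
$$
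\mathcal E_*(v)=|P^\perp v|^2+\varepsilon_0^2\sigma^2|v|^2 .
$$

We follow a path in the tree along which $\mathcal E_*\le\mathcal E$ on $V$. This holds at the root. If it holds at a node, then $\mathcal E_*\le\mathcal E^+$ on $V^+$, and we move to the first child for which
$$
\mathcal E_*\le\mathcal E'\le\mathcal E_*+\varepsilon_0^2\mathcal E^+\quad\text{on }V^+. \tag{14}
$$
Each node on this path is independent of the batch used at that node. By Lemma 4.2 and Markov's inequality, $\operatorname{dist}(w,\mathcal S_V)\le\varepsilon_0$ at all $J$ steps, except with probability $CJ\beta\le C(1+\log C_1)^4/C_1$. Choose $C_1$ so that this probability is at most $1/(24d)$.

Consider one such step. By the definition of $\mathcal S_V$, there is a $b\in\mathcal S$ with $|b|\le1/\sigma$ and $|w-P_{V^\perp}b|\le\varepsilon_0$. The vector $v=P_Vb+w\in V^+$ satisfies $|v-b|\le\varepsilon_0$ and $|v|^2\le1+\sigma^{-2}$. Consequently
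$$
\mathcal E_*(v)\le3\varepsilon_0^2,\qquad\mathcal E^+(v)\ge4 .
$$
By (14), all eigenvalues of the chosen $A'$ are at most $2$, and the smallest is at most $2\varepsilon_0^2$. Thus
$$
\det\mathcal E'\le2^d\varepsilon_0^2\det\mathcal E^+=2^{2d+1}\varepsilon_0^2\det\mathcal E=\tfrac12\tau^2\det\mathcal E .
$$
If $\|P_{V^+}-P\|>\tau$, the largest eigenvalue of $\mathcal E'$ exceeds $\tau^2$. The determinant at the child is then at most half of $\det\mathcal E$.

This cannot happen $J$ times, because the determinant starts at $2^{d-1}$ and is never less than $(\varepsilon_0\sigma)^{2(d-1)}$. Hence, with probability at least $1-1/(24d)$, the list contains a subspace within $\tau$ of $\mathcal S$.

It remains to analyze step 3. Each list has at most $e^{CL}$ members, indexed by the nodes of a fixed tree. Fix an index in each list, and call the corresponding subspaces $V_1$ and $V_2$. They are independent, and by Lemma 2.1 the law of $V_2$ is invariant under orthogonal maps of $\mathcal S^\perp$. Apply the spherical cap inequality to the $d^2$ inner products between the projections on $\mathcal S^\perp$ of their orthonormal bases. This gives
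$$
\Pr(\|P_{V_1}P^\perp P_{V_2}\|>\tau)\le2d^2\exp\{-(p-d)\tau^2/(2d^2)\}.
$$
When $p\ge CL$ with $C$ large enough, the sum over all pairs of indices is at most $1/(24d)$.

So, with probability at least $1-1/(8d)$, the selected pair satisfies both $\|P_{V_1}-P_{V_2}\|\le2\tau$ and $\|P_{V_1}P^\perp P_{V_2}\|\le\tau$. For a unit vector $v\in V_1$ we then have
$$
|P^\perp v|^2=v^\top P^\perp P_{V_2}v+v^\top P^\perp(P_{V_1}-P_{V_2})v\le3\tau .
$$
The risk is therefore at most $6d\tau+2d/(8d)=1/2$. The number of observations used is $2Jkn_0\le Cn_0\sqrt pL^5$.

(2) Here no search is needed. Put $V_0=\{0\}$ and $V_j=V_{j-1}\oplus\operatorname{span}\{w(V_{j-1})\}$ for $j=1,\dots,d$. Step $j$ uses $k_j$ fresh blocks, and $\sigma_j$ denotes the corresponding value of $\sigma$.

Choose the $k_j$ backwards, starting from $\tau_d=1/(8d)$. Given $\tau_j$, take $k_j$ large enough that Lemma 4.2 guarantees error at most $\tau_j$ with probability $1-1/(8d^2)$. Then put $\tau_{j-1}=\min(\tau_j,\sigma_j)/d$. Since there are only $d$ steps, all $k_j$ can be taken at most $e^{CL}$.

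Suppose that for each $i<j$ the $i$th vector is within $\tau_i$ of $\mathcal S$. Then $\|P^\perp P_{V_{j-1}}\|\le\sigma_j$. Hence $j-1$ singular values of $P_{V_{j-1}^\perp}B$ are at most $\sigma_j$, and the others equal $1$. It follows that $\mathcal S_{V_{j-1}}=\mathcal S\cap V_{j-1}^\perp$. So the $j$th vector is within $\tau_j$ of $\mathcal S$ with the stated probability. By induction, $R(V_d)\le2d\tau_d^2+1/4\le1/2$.

In both parts, the base estimator evaluates $w(V)$ at most $e^{CL}$ times, and each evaluation takes at most $e^{CL}$ operations. This proves the last assertion. $\square$

## 5. Order determination versus estimation

Let $N_{\rm ord}$ be the least sample size of a dimension test. Let $N_{\rm est}(\varepsilon)$ be the least sample size of an estimator with risk at most $\varepsilon^2$. Either may be infinite.

**Theorem 5.1.** *Let $X\sim N(0,I_p)$, $p\ge7d$ and $0<\varepsilon\le1/12$.*

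1. *For every class of links, $N_{\rm ord}\le2N_{\rm est}(\varepsilon)$.*
2. *Under (C), $N_{\rm ord}$ is finite if and only if the minimax risk is $O(1/n)$. In that case put $L=\log(e\Lambda N_{\rm ord}\,p)$. If $d=1$ or $p\ge CL$, then*
$$
N_{\rm est}(\varepsilon)\le C\sqrt p\,L^5N_{\rm ord}/\varepsilon^2 .
$$
3. *There is a link satisfying (C) with $\Lambda=1$ for which $N_{\rm ord}\le C\sqrt p$ and $N_{\rm est}(\varepsilon)\ge cp/\varepsilon^2$, whenever $p\ge C$ and $\varepsilon\le c$.*

*Proof.* (1) Compute two independent rotated copies $\hat{\mathcal S}_1,\hat{\mathcal S}_2$ of an estimator with risk at most $\varepsilon^2$. Decide that the dimension is $d$ if $\|P_{\hat{\mathcal S}_1}-P_{\hat{\mathcal S}_2}\|\le1/2$. Under (1), each copy has error above $1/4$ with probability at most $1/9$. So the power is at least $7/9$.

Suppose instead that there is a dimension reduction subspace $\mathcal T$ with $\dim\mathcal T<d$. Then $\hat{\mathcal S}_1$ contains a unit vector $w\perp\mathcal T$. By Lemma 2.1,
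$$
E(|P_{\hat{\mathcal S}_2}w|^2\mid w)\le d/(p-d)\le1/6 .
$$
Deciding for dimension $d$ requires $|P_{\hat{\mathcal S}_2}w|^2\ge3/4$, which has probability at most $2/9$.

(2) This follows from part 1 and Theorem 4.1.

(3) Take $Y=B^\top X+\epsilon$ with independent $\epsilon\sim N(0,I_d)$. Let $W=E\{X\operatorname{sgn}(Y)^\top\}$, with signs taken coordinatewise. In this model $W^\top W=I_d/\pi$. In any regression with standard normal predictors, the columns of $W$ lie in the central subspace. So $W^\top W$ is singular when the structural dimension is less than $d$.

Let $\hat W_1,\hat W_2$ be sample versions of $W$ from independent samples of size $n$. In every regression, their columns have means of norm at most $1$ and covariance matrices at most $I/n$. Each entry of $\hat W_1^\top\hat W_2-W^\top W$ therefore has mean square at most $2/n+p/n^2$. Comparing the smallest singular value of $\hat W_1^\top\hat W_2$ with $1/(2\pi)$ gives a dimension test once $n\ge C\sqrt p$.

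For the lower bound, let the columns of $B$ be $(1-r^2)^{1/2}e_1+rv,e_2,\dots,e_d$, with $r=8\varepsilon$. Here $v$ ranges over a $1/2$-separated set of at least $e^{cp}$ unit vectors orthogonal to $e_1,\dots,e_d$. The resulting projections are $r/2$-separated in Frobenius norm. The Kullback–Leibler divergences between the laws of $n$ observations are at most $2nr^2$. An estimator with risk at most $\varepsilon^2$ identifies $v$ with probability at least $3/4$, so Fano's inequality gives $nr^2\ge cp$. $\square$

## 6. Nonspherical predictors

For fixed $p$, the zero–one law does not require symmetry of the predictor, or knowledge of its distribution. As in Cook and Nachtsheim (1994), we reweight the data toward a spherical law. The bias caused by estimating the weights is removed by a higher-order correction, in the manner of Robins et al. (2008).

Let $\Omega$ be an open ball centered at the origin, possibly all of $\mathbb R^p$. Let $\Pi$ be a class of probability densities on $\Omega$. Assume that, on each compact subset of $\Omega$, its members are uniformly bounded away from zero and uniformly bounded in the Hölder norm of some fixed order $\alpha>p/2$.

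**Theorem 6.1.** *Let $\mathfrak Q$ be any class of links. Suppose some estimator has a positive edge when $X$ has some density $\pi_*$ on $\Omega$. Then there are estimators $\hat{\mathcal S}_n$, not depending on $\pi\in\Pi$, with*
$$
\sup_{\pi\in\Pi}\ \sup_{Q,B}E\|P_{\hat{\mathcal S}_n}-P\|_F^2=O(1/n).
$$

*Proof.* In this proof constants may depend on everything except $n$, $\pi$, $Q$ and $B$, and we may assume $n$ is large. Let the given estimator have edge $\eta$ and sample size $n_0$.

Choose a closed centered ball $\Omega_0\subset\Omega$ and a bounded density on $\Omega_0$ within $\eta/(4n_0)$ of $\pi_*$ in total variation. Let $\pi_0$ be the uniform density on $\Omega_0$. Rejection sampling based on $X$ alone preserves the link. With probability at least $1-\eta/4$, it turns a fixed number $n_1$ of observations under $\pi_0$ into $n_0$ observations under the chosen density. Hence some estimator has edge at least $\eta/2$ under the spherical density $\pi_0$.

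Let $\mu$ be the law of $(X,Y)$ under $\pi_0$. Let $A$ be the mean projection of the rotated version of this estimator. Each entry of $A$ has the form $\mu^{\otimes n_1}f$, where $f$ is a known function bounded by $1$. By (2), it suffices to estimate these entries with mean squared error $O(1/n)$.

We construct below, from a fixed fraction of the sample, a random signed measure $\hat\mu$ such that
$$
E\|\hat\mu\|_{\rm var}^2\le C,\qquad E(\hat\mu f-\mu f)^2\le C\|f\|_\infty^2/n \tag{15}
$$
for every bounded measurable $f$, where $\|\cdot\|_{\rm var}$ is the variation norm. Given $n_1$ independent copies, we use the estimate $(\hat\mu_1\otimes\cdots\otimes\hat\mu_{n_1})f$. Replacing the factors by $\mu$ one at a time, and applying (15) conditionally, gives the required bound.

To construct $\hat\mu$, put $h=n^{-1/(2\alpha)}$, $a=1/2-p/(4\alpha)>0$ and $r=\lceil1/(2a)\rceil$. From disjoint fixed fractions of the sample, form $r$ kernel density estimates with bandwidth $h$, using a bounded, compactly supported kernel of order at least $\alpha$. Uniformly on $\Omega_0$, their bias is $O(n^{-1/2})$. By Rosenthal's inequality, their error in each fixed $L_s$ norm is $O(n^{-a})$.

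Clip the first estimate to the known positive bounds for $\pi$ on $\Omega_0$, and call it $\tilde\pi$. Call the others $\hat\pi_1,\dots,\hat\pi_{r-1}$. Define
$$
\hat\omega=\frac{\pi_0}{\tilde\pi}\sum_{j=0}^{r-1}\prod_{i=1}^j\Big(1-\frac{\hat\pi_i}{\tilde\pi}\Big),
$$
with $\hat\omega=0$ outside $\Omega_0$. Let $\hat\mu f$ be the average of $\hat\omega(X)f(X,Y)$ over one further fraction of the sample. Since $E\int\hat\omega^2\le C$, the first bound in (15) holds, and this last averaging contributes $O(\|f\|_\infty^2/n)$ to the second.

It remains to bound the mean square of $\int(\hat\omega\pi-\pi_0)g$, where $g(x)=E\{f(X,Y)\mid X=x\}$ and we may assume $|g|\le1$. Let $\omega$ be defined like $\hat\omega$, with every $\hat\pi_i$ replaced by $\pi$. Then
$$
\omega\pi-\pi_0=-\pi_0(1-\pi/\tilde\pi)^r,
$$
whose contribution is $O(n^{-2ar})=O(1/n)$.

By telescoping, $\int(\hat\omega-\omega)\pi g$ is a sum of boundedly many terms $\int g_i(\hat\pi_i-\pi)$. In each term, $g_i$ is supported on $\Omega_0$, is independent of $\hat\pi_i$, and satisfies $E\int g_i^2\le C$. Given $g_i$, the term has squared bias at most $Cn^{-1}\int g_i^2$. Its variance obeys the same bound, because convolution with the kernel is bounded on $L_2$ uniformly in $h$. This proves (15). $\square$

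## 7. Discussion

The ensemble of Yin and Li (2011) pools transformations of the response in order to make an estimator exhaustive. We have shown that pooling can also supply the convergence rate. With spherical predictors, no class of links has a minimax error that tends to zero more slowly than $n^{-1/2}$. For fixed $p$, the same is true for the smooth positive densities of Section 6. With normal predictors and condition (C), the members of the ensemble need not estimate any direction: deciding the structural dimension is enough.

The results have limits. The bound with the factor $\sqrt p$ is proved only for standard normal predictors and, when $d>1$, only for $p$ above a logarithmic threshold. The constructions require a block size at which the base procedure is known to work. We make no claim of asymptotic efficiency. The number of calls to the test is a polynomial whose degree grows with $d$, and we have not studied the procedure numerically.

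The example that attains the factor $\sqrt p$ has a nonzero first inverse moment. It would be useful to know whether the factor can be reduced to a power of $L$ when this moment vanishes, as it does for even single-index links.
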